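\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\wh}{\widehat{w}}
\newcommand{\wt}{\widetilde{w}}
\newcommand{\Rt}{\widetilde{R}}
\newcommand{\zb}{\overline{\zeta}}
\newcommand{\deltaopt}{\Delta_{\mathrm{opt}}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Linearization and the Law of the Iterated Logarithm\\ for Nonsmooth Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $\lambda$-strongly convex and $L$-Lipschitz losses, empirical risk minimization (ERM) has excess risk $O(L^2\log(1/\delta)/(\lambda n))$ in any dimension (Klochkov, Zhivotovskiy, 2021, up to a factor $\log n$; Nguyen-Cung, Nguyen, 2026). This bound charges the worst-case constant $L^2$ for confidence, and it loses a factor $\log n$ when it must hold for all $n$. We show that the deviations of ERM come from a single average of independent vectors, the subgradients at the optimum. For all sample sizes simultaneously, ERM minimizes, up to $O(L^2/(\lambda n))$, the population risk perturbed by this linear term. No smoothness, dimension or entropy condition is needed. It follows that the leading confidence term is $\|\Sigma\|\log(1/\delta)/(\lambda n)$, where $\Sigma$ is the covariance of these subgradients, and that the excess risk obeys a law of the iterated logarithm with the sharp constant $\|\Sigma\|/\lambda$. We also show that uniform stability with $O(1/n)$ optimization error does not imply such a law, although at a fixed sample size it gives fast rates without the Bernstein condition.
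\end{abstract}

\section{Introduction}
Stochastic convex optimization is the standard example of learning without uniform convergence. Shalev-Shwartz, Shamir, Srebro, and Sridharan \cite{ssss09,ssss10} showed that for strongly convex Lipschitz losses in a Hilbert space the empirical risk need not converge uniformly on any neighborhood of the optimum. Nevertheless, its minimizer has expected excess risk $O(1/n)$. The explanation is algorithmic stability \cite{be02}, and much subsequent work has been devoted to the tails that stability can guarantee \cite{fv19,bkz20,kz21,nn26a,nn26b,dew26}.

We first fix the setting. Let $X, X_1, X_2,\ldots$ be i.i.d.\ observations in a space $\mathcal X$, let $\W$ be a closed subset of a separable Hilbert space $\mathcal H$, and let $\ell:\mathcal X\times\W\to[0,\infty)$ be a measurable loss. The risk, assumed finite, and the empirical risk are
\[
R(w)=\E\,\ell(X,w),\qquad R_n(w)=\frac1n\sum_{i=1}^n\ell(X_i,w).
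\]
An algorithm is \emph{uniformly $\gamma$-stable} if replacing one observation changes the loss of its output by at most $\gamma$ at every $x\in\mathcal X$. When the loss is $\lambda$-strongly convex and $L$-Lipschitz, $R$ and $R_n$ have unique minimizers $w^*$ and $\wh_n$, and $\wh_n$ is uniformly stable with $\gamma$ of order $L^2/(\lambda n)$.

Answering a question of \cite{ssss09} up to a logarithm, Klochkov and Zhivotovskiy \cite{kz21} proved the first dimension-free high probability bound for $\wh_n$ with the rate $O(\log n/n)$. Nguyen-Cung and Nguyen \cite{nn26a,nn26b} recently removed the logarithm. For each fixed $n$, with probability at least $1-\delta$,
\begin{equation}\label{eq:known}
R(\wh_n)-R(w^*)\lesssim\frac{L^2}{\lambda n}\log\Big(\frac1\delta\Big).
\end{equation}

Although \eqref{eq:known} is optimal in the worst case, much more is known about the simplest problem in this class. In mean estimation, $\ell(x,w)=\frac\lambda2\|w-x\|^2$ and $\wh_n$ is the sample mean. If $\Sigma$ is the covariance of the gradient at $w^*$, then up to constants and lower order terms the excess risk is at most
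\begin{equation}\label{eq:subg}
\underbrace{\frac{\operatorname{Tr}\Sigma}{\lambda n}}_{\text{complexity term}}+\underbrace{\frac{\|\Sigma\|}{\lambda n}\log\Big(\frac1\delta\Big)}_{\text{confidence term}}.
\end{equation}
This is the sub-Gaussian benchmark of \cite{lm19}. Confidence is charged at the variance of one direction, and in dimension $d$ this variance can be $L^2/d$ or less. Moreover, along the whole sequence of sample sizes the excess risk is $O(\log\log n/n)$. The bound \eqref{eq:known} has neither feature. In particular, a union bound over $n$ brings back the factor $\log n$ of \cite{kz21}. This leads to the following question.

\emph{Does ERM deviate like a sample mean, with no smoothness and no uniform convergence?}

We prove that it does, with the same leading constant and at all sample sizes at once.

\subsection{Main results}
We use the assumptions behind \eqref{eq:known} and no others.

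\begin{assumption}\label{ass:main}
The set $\W$ is closed and convex. For every $x\in\mathcal X$, the function $\ell(x,\cdot)$ is $L$-Lipschitz on $\W$, and $\ell(x,\cdot)-\frac\lambda2\|\cdot\|^2$ is convex on $\W$, where $\lambda>0$.
\end{assumption}

A \emph{score} is a measurable map $\zeta:\mathcal X\to\mathcal H$ such that $\E\zeta(X)=0$ and, almost surely,
\begin{equation}\label{eq:score}
\|\zeta(X)\|\le2L,\qquad \ell(X,w)\ge\ell(X,w^*)+\langle\zeta(X),w-w^*\rangle\quad\text{for all }w\in\W.
\end{equation}
For a differentiable loss and an interior optimum, this is the gradient at $w^*$. A score always exists (Section~\ref{sec:score}), and our results hold for any choice of it. Let $\Sigma$ be the covariance operator of $\zeta(X)$. Define the average score and the \emph{linearized risk} by
\[
\zb_n=\frac1n\sum_{i=1}^n\zeta(X_i),\qquad \Rt_n(w)=R(w)+\langle\zb_n,w-w^*\rangle .
\]
The function $\Rt_n$ and its minimizer $\wt_n$ over $\W$ depend on the data only through $\zb_n$. Our remainder term is
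\[
\rho_n(\delta)=\frac{L^2}{\lambda n}\left(1+\frac{\log(1/\delta)}{\log\big(n/\log(1/\delta)\big)}\right).
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let Assumption~\ref{ass:main} hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $n\ge1$,
\begin{align}
\Rt_n(\wh_n)-\min_{w\in\W}\Rt_n(w)&\le c\,\rho_n(\delta),\label{eq:lin}\\
R(\wh_n)-R(w^*)&\le\frac{\|\zb_n\|^2}{2\lambda}+c\,\rho_n(\delta).\label{eq:dom}
\end{align}
\end{theorem}

The first term in \eqref{eq:dom} is exactly the excess risk of the sample mean in the mean estimation problem with the same score. The remainder is almost insensitive to the confidence level, since it stays of order $L^2/(\lambda n)$ when $\delta$ is any fixed power of $1/n$. This is why uniformity in $n$ costs nothing. A remainder of order $L^2/(\lambda n)$ is unavoidable, and \eqref{eq:dom} gives the confidence term of \eqref{eq:subg} with the sharp constant. Both facts are shown in Section~\ref{sec:subg}.

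Theorem~\ref{thm:main} reduces the almost sure behavior of ERM to that of a sum of independent vectors.

\begin{theorem}[Law of the iterated logarithm]\label{thm:lil}
Under Assumption~\ref{ass:main}, almost surely,
\[
R(\wh_n)=R(\wt_n)+O\Big(\frac{\sqrt{\log\log n}}{n}\Big)
\qquad\text{and}\qquad
\limsup_{n\to\infty}\frac{n\,(R(\wh_n)-R(w^*))}{\log\log n}\le\frac{\|\Sigma\|}{\lambda}.
\]
For mean estimation the last inequality is an equality.
\end{theorem}

By the first statement, $\wh_n$ and $\wt_n$ have the same limit points of the normalized excess risk in every problem. To our knowledge, the best almost sure rate previously available under Assumption~\ref{ass:main} was $O(\log n/n)$.

The proofs use more than stability. Section~\ref{sec:stab} gives an algorithm whose stability and optimization error are both $O(1/n)$, but whose excess risk is infinitely often of order $\log n/(n\log\log n)$. We also show there that the Bernstein and boundedness assumptions can be deleted from the general excess risk bounds of \cite{kz21,nn26b}.

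\paragraph{Additional notation.}
The letters $c,C$ denote positive absolute constants that may change between lines, and $f\lesssim g$ means $f\le Cg$. We write $\ln$ for the natural logarithm and put $\log x=\max\{\ln x,1\}$, $x_+=\max\{x,0\}$ and $[n]=\{1,\ldots,n\}$. For operators, $\|\cdot\|$ is the operator norm.

\section{Strongly convex losses without smoothness}
Replacing the empirical process by its linear part at $w^*$ is the classical route to limit theorems for $M$-estimators. The remainder is usually controlled by stochastic equicontinuity \cite{pollard85}, or by the fact that pointwise convergence of convex functions is uniform on compact sets \cite{haberman89,niemiro92}. Laws of the iterated logarithm are known in this finite-dimensional theory \cite{hewang95}. Both routes rely on local uniform convergence, which can fail under Assumption~\ref{ass:main} \cite{ssss09,feldman16}.

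The distance to the optimum is easy to control, because strong convexity gives $\|\wh_n-w^*\|\lesssim\|\zb_n\|/\lambda$. If $R$ is smooth and $\nabla R(w^*)=0$, this already bounds the excess risk, at the price of a condition number. For a nonsmooth risk it gives only the rate $n^{-1/2}$. Nonsmoothness can change the answer: for example, it costs the last iterate of stochastic gradient descent a factor $\log n$ \cite{harvey19}.

Our starting point is the decomposition of the loss into a linear part and a nonnegative Bregman divergence at $w^*$. Carmon, Livni, and Yehudayoff \cite{cly23} used it together with a covering argument, which costs a term of order $d/n$ up to logarithms. We bound the Bregman part only at $\wh_n$, without covering $\W$.

\subsection{Existence of a score}\label{sec:score}
The following argument is standard; compare \cite{cly23}. The function $f(x,v)=\inf_{w\in\W}\{\ell(x,w)+L\|v-w\|\}$ is a convex $L$-Lipschitz extension of $\ell(x,\cdot)$ to $\mathcal H$. Since $w^*$ minimizes $F=\E f(X,\cdot)$ over $\W$, some $G\in\partial F(w^*)$ satisfies $\langle G,w-w^*\rangle\ge0$ on $\W$. Every element of $\partial F(w^*)$ is the expectation of a measurable selection $g(X)\in\partial f(X,w^*)$; this is \cite[Theorem~1]{strassen65} applied to directional derivatives. Taking such a selection for $G$, we see that $\zeta=g-G$ is a score.

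\subsection{Sub-Gaussian deviations}\label{sec:subg}
Concentration of $\zb_n$ turns \eqref{eq:dom} into deterministic bounds.

\begin{proposition}\label{prop:subg}
Let Assumption~\ref{ass:main} hold. For every $n$ and $\eta\in(0,1]$, with probability at least $1-\delta$,
\begin{equation}\label{eq:fixed}
R(\wh_n)-R(w^*)\le(1+\eta)\frac{\|\Sigma\|}{\lambda n}\log\Big(\frac1\delta\Big)+\frac c\eta\,\rho_n(\delta).
\end{equation}
Moreover, with probability at least $1-\delta$, simultaneously for all $n\ge1$,
\begin{equation}\label{eq:anytime}
R(\wh_n)-R(w^*)\lesssim\frac{\|\Sigma\|}{\lambda n}\Big(\log\log n+\log\Big(\frac1\delta\Big)\Big)+\rho_n(\delta).
\end{equation}
\end{proposition}

Since $\|\Sigma\|\le4L^2$, the bound \eqref{eq:fixed} contains \eqref{eq:known}, which we do not use in the proof. If $\|\Sigma\|\le L^2/\log n$, then \eqref{eq:fixed} gives the in-expectation rate $L^2/(\lambda n)$ with probability $1-n^{-10}$. The bound \eqref{eq:anytime} remains valid when the sample size is chosen by looking at the data.

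\paragraph{The leading constants are sharp.}
Let $\mathcal X=\W$ be a ball of radius $L/(2\lambda)$ and $\ell(x,w)=\frac\lambda2\|w-x\|^2$. Then $\zeta(x)=\lambda(w^*-x)$ is a score and $R(\wh_n)-R(w^*)=\|\zb_n\|^2/(2\lambda)$. Thus the constant in \eqref{eq:dom} cannot be reduced. By the central limit theorem, the factor $1+\eta$ in \eqref{eq:fixed} cannot be replaced by a number below one.

\paragraph{The remainder is necessary.}
Let $d=2n^2$ and $\sigma\in(0,1]$, let $X$ be uniform on $[d]$, and on the unit ball of $\mathbb R^d$ put
\[
\ell(x,w)=\tfrac12\|w-\sigma e_x\|^2+\max\nolimits_j\langle e_j,w\rangle-\langle e_x,w\rangle .
\]
Assumption~\ref{ass:main} holds with $\lambda=1$ and $L=4$. All coordinates of $w^*$ equal $\sigma/d$, and $\zeta(x)=w^*-\sigma e_x$ is a score. With probability at least $3/4$ the observations are distinct. In that case $\wh_n=\frac\sigma n\sum_ie_{X_i}$, because this point minimizes the quadratic part of $R_n$ and makes the remaining nonnegative part vanish. Hence
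\[
R(\wh_n)-R(w^*)\ge\frac{\|\zb_n\|^2}2+\frac{\sigma}{2n},\qquad \|\zb_n\|^2\le\frac{\sigma^2}n .
\]
Taking $\sigma$ to be a small constant shows that a remainder of order $L^2/(\lambda n)$ is needed even if the first term of \eqref{eq:dom} is multiplied by a large constant. We do not claim that $\rho_n(\delta)$ is optimal when $\delta$ is smaller than every power of $1/n$.

\subsection{Almost minimizers and projected gradient descent}
The optimization error of an algorithm $w_n$ is $\deltaopt=R_n(w_n)-\inf_{w\in\W}R_n(w)$. Under Assumption~\ref{ass:main} we have $\|w_n-\wh_n\|\le\sqrt{2\deltaopt/\lambda}$. Therefore \eqref{eq:dom}, \eqref{eq:fixed} and \eqref{eq:anytime} hold for $w_n$ after adding $L\sqrt{2\deltaopt/\lambda}$. Projected subgradient descent with weighted averaging has $\deltaopt\lesssim L^2/(\lambda T)$ after $T$ steps \cite[Theorem~3.9]{bubeck15}. With $T=n^2$, as in \cite{kz21}, the added term is absorbed by $\rho_n(\delta)$. This method thus satisfies the same three bounds and Theorem~\ref{thm:lil}.

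\subsection{What uniform stability alone gives}\label{sec:stab}
The general excess risk bounds in \cite[Theorem~1.1]{kz21} and \cite[Corollary~9]{nn26b} assume a bounded loss and a Bernstein condition, which bounds the variance of the excess loss by its mean. Neither is needed for a fast rate. The reason is that the algorithm can be compared with an independent copy of itself instead of a risk minimizer.

\begin{proposition}\label{prop:nobern}
Let $w_n$ be a uniformly $\gamma$-stable algorithm; Assumption~\ref{ass:main} is not required. For every fixed $n$, with probability at least $1-\delta$,
\[
R(w_n)-\inf_{w\in\W}R(w)\le\deltaopt+\E\deltaopt+c\,\gamma\log\Big(\frac1\delta\Big).
\]
\end{proposition}

Compared with this, the Bernstein condition in \cite{kz21} only serves to reduce the coefficient of $\E\deltaopt$. If $\gamma$ and $\deltaopt$ are $O(1/n)$, a union bound gives the almost sure rate $O(\log n/n)$. Under these hypotheses that rate can hardly be improved.

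\begin{proposition}\label{prop:counter}
There are a problem satisfying Assumption~\ref{ass:main} with $\lambda=1$, $L=2$ and score $\zeta=0$, and uniformly $(6/n)$-stable algorithms $w_n$ with $\deltaopt\le1/n$, such that almost surely
\[
R(w_n)-R(w^*)\ge\frac{\log n}{5n\log\log n}\quad\text{for infinitely many }n.
\]
\end{proposition}

We leave open whether every \emph{exact} ERM with uniform stability $O(1/n)$ has the almost sure rate $O(\log\log n/n)$ without Assumption~\ref{ass:main}.

\section{Proofs}
We write $\|Y\|_{L_q}=(\E\|Y\|^q)^{1/q}$. By Markov's inequality, $\|Y\|\le e\|Y\|_{L_q}$ with probability at least $1-e^{-q}$. Two standard inequalities are needed. The first is due to Pinelis \cite[Theorem~4.1]{pinelis94}. If $(M_j)$ is a martingale in $\mathcal H$ with $M_0=0$, filtration $(\mathcal F_j)$ and differences $d_j$, then for $q\ge2$,
\begin{equation}\label{eq:pinelis}
\Big\|\max_j\|M_j\|\Big\|_{L_q}\lesssim\sqrt q\,\Big\|\Big(\sum_j\E\big[\|d_j\|^2\mid\mathcal F_{j-1}\big]\Big)^{1/2}\Big\|_{L_q}+q\,\Big\|\max_j\|d_j\|\Big\|_{L_q}.
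\end{equation}
The second concerns i.i.d.\ centered vectors $Y_i$ with $\|Y_i\|\le2$ and covariance $\Sigma_Y$. For $x>0$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:bousquet}
\|Y_1+\dots+Y_t\|\le\sqrt{2xt\|\Sigma_Y\|}+C(\sqrt t+x).
\end{equation}
Indeed, Bousquet's inequality \cite{bousquet02} gives the bound $\mu+\sqrt{2x(t\|\Sigma_Y\|+4\mu)}+2x/3$, where $\mu=\E\|Y_1+\dots+Y_t\|\le2\sqrt t$.

The logarithm in the denominator of $\rho_n$ comes from the next lemma. It is a $k$-fold leave-one-out argument, in the spirit of the moment bounds for compression schemes in \cite{zhiv17}. The point is that the failure probability $u^{-k}$ can be made small by increasing $u$, which does not affect the stability term $2k\beta$.

\begin{lemma}\label{lem:swap}
Let $N=n+m$ and $1\le k\le m$ be integers. For every $A\subseteq[N]$ with $|A|\le m$, let $b_1(A),\ldots,b_N(A)$ be nonnegative numbers, each of which changes by at most $\beta$ when one element is removed from $A$. Let $T$ be a uniformly random $m$-element subset of $[N]$. For every $u>1$, with probability at least $1-u^{-k}$,
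\[
\frac1m\sum_{i\in T}b_i(T)\le2k\beta+\frac km\max_{i\in[N]}b_i(T)+\frac un\sum_{i=1}^Nb_i(T).
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:swap}}
Put
\[
a_i=(b_i(T)-2k\beta)_+,\qquad U=\frac1m\Big(\sum_{i\in T}a_i-k\max_{i\in[N]}b_i(T)\Big)_+,\qquad V=\frac1n\sum_{i=1}^Nb_i(T).
\]
By Markov's inequality it suffices to prove $\E(U/V)^k\le1$, with the convention $0/0=0$.

Sum $a_{i_1}\cdots a_{i_k}$ over ordered $k$-tuples of distinct elements of $T$, one index at a time. Each summation gives a factor of at least $mU$, and there are at most $m^k$ tuples. Hence, if $I$ is a uniformly random $k$-element subset of $T$,
\[
U^k\le\E\Big[\prod_{i\in I}a_i\,\Big|\,T\Big].
\]
Let $A=T\setminus I$ and $c_i=(b_i(A)-k\beta)_+$. Since $|b_i(A)-b_i(T)|\le k\beta$, we have $a_i\le c_i\le b_i(T)$ for all $i$. In particular, $V$ is at least the average $\overline c$ of the $c_i$ over the $n+k$ indices outside $A$. Given $A$, the numbers $c_i$ are fixed and $I$ is a uniformly random $k$-element subset of $[N]\setminus A$. Maclaurin's inequality therefore gives $\E[\prod_{i\in I}c_i\mid A]\le\overline c^{\,k}$. Consequently,
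\[
\E(U/V)^k\le\E\Big[V^{-k}\prod_{i\in I}a_i\Big]\le\E\Big[\overline c^{\,-k}\prod_{i\in I}c_i\Big]\le1 .
\]
\qed

\subsection{Proof of Theorem~\ref{thm:main}}
We first work at a fixed $n$. Step~1 shows that the risk cannot decrease quickly when we move away from $\wh_n$. Step~2 finds a point of small risk very close to $\wh_n$. Step~3 combines them to prove \eqref{eq:dom}, Step~4 proves \eqref{eq:lin}, and Step~5 takes the union bound over $n$.

\paragraph{Normalization.}
Replacing $w$ by $\lambda(w-w^*)/L$ and $\ell$ by $\lambda\ell/L^2$, we may assume that $L=\lambda=1$ and $w^*=0$. Write $\Ex(w)=R(w)-R(0)$. From $\frac12\|w\|^2\le\Ex(w)\le\|w\|$ we get $\|w\|\le2$ on $\W$. Define
\[
D(x,w)=\ell(x,w)-\ell(x,0)-\langle\zeta(x),w\rangle,\qquad D_t(w)=\frac1t\sum_{i=1}^tD(X_i,w).
\]
After discarding a null set, $D(x,\cdot)$ is $3$-Lipschitz and $0\le D(x,w)\le3\|w\|$. Also $\E D(X,w)=\Ex(w)$. The point $\wh_t$ minimizes the $1$-strongly convex function $D_t(w)+\langle\zb_t,w\rangle$, which vanishes at zero. Thus $D_t(\wh_t)+\langle\zb_t,\wh_t\rangle+\frac12\|\wh_t\|^2\le0$, and so
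\begin{equation}\label{eq:emp}
D_t(\wh_t)\le\tfrac12\|\zb_t\|^2,\qquad\|\wh_t\|\le2\|\zb_t\|.
\end{equation}

Fix $n$ and $p\ge2$, and put $\theta=p/n$ and $\varphi(\theta)=\theta/\log(1/\theta)$. We claim that with probability at least $1-13e^{-p}$,
\begin{equation}\label{eq:claim}
\max\Big\{\Ex(\wh_n)-D_n(\wh_n),\ \Rt_n(\wh_n)-\Rt_n(\wt_n)\Big\}\lesssim\frac1n+\varphi(\theta).
\end{equation}
Let $\alpha=\theta^{1/12}$. The left side of \eqref{eq:claim} is at most $12$ and $\varphi$ is increasing. We may therefore assume $\alpha\le\alpha_0$, where the absolute constant $\alpha_0\le1/e$ is chosen in Step~3. Set
\[
m=\lceil\alpha^2n\rceil,\qquad\tau=\lceil\alpha^4n\rceil,\qquad k=\Big\lceil\frac p{\ln(1/\alpha)}\Big\rceil .
\]
Then $k\le2p\le\tau\le m\le n$, $m\le2\alpha^2n$ and $\tau\le2\alpha^4n$. Finally, let $S=(X_1,\ldots,X_n)$ and define the $S$-measurable random variable
\[
\varepsilon=\Ex(\wh_n)+\theta .
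\]

\paragraph{Adding observations.}
For a finite nonempty index set $A$, let $\wh_A$ minimize $\sum_{i\in A}\ell(X_i,\cdot)$. If $A\subseteq A'$, adding the strong convexity inequalities at the two minimizers gives
\begin{equation}\label{eq:stab}
|A|\,\|\wh_A-\wh_{A'}\|^2\le\sum_{i\in A'\setminus A}\big(\ell(X_i,\wh_A)-\ell(X_i,\wh_{A'})\big),\qquad\text{so}\qquad\|\wh_A-\wh_{A'}\|\le\frac{|A'\setminus A|}{|A|}.
\end{equation}
For $t\ge n$ let $\Gamma_t=\sum_{i=n+1}^t(\ell(X_i,\wh_n)-\ell(X_i,\wh_t))$. If $n<i\le t$, then $\ell(X_i,\wh_t)\ge\ell(X_i,\wh_{[t]\setminus\{i\}})-1/n$. Given $S$, the right side has mean at least $R(0)-1/n$. As $\theta\ge1/n$, we obtain
\begin{equation}\label{eq:gamma}
n\|\wh_t-\wh_n\|^2\le\Gamma_t,\qquad\E[\Gamma_t\mid S]\le(t-n)\varepsilon .
\end{equation}

\paragraph{Step 1: ERM is almost stationary for the population risk.}
We show that with probability at least $1-8e^{-p}$,
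\begin{equation}\label{eq:step1}
R(\wh_n)-R(v)\le\frac{6k}n+C\alpha\varepsilon+\frac{C\sqrt\theta}{\alpha}\|\wh_n-v\|\qquad\text{for all }v\in\W.
\end{equation}
Let $N=n+m$ and $T=\{n+1,\ldots,N\}$. We linearize the losses at $\wh_N$. Section~\ref{sec:score}, applied to the uniform distribution on $[N]$, gives vectors $g_1,\ldots,g_N$ such that $\sum_ig_i=0$, $\|g_i\|\le2$ and
\[
B_i(w):=\ell(X_i,w)-\ell(X_i,\wh_N)-\langle g_i,w-\wh_N\rangle\ge0\qquad\text{for all }w\in\W.
\]
The admissible tuples form a closed convex subset of $\mathcal H^N$, described by countably many measurable constraints. We take its element of minimal norm. This choice is measurable and commutes with permutations of the observations.

Each $B_i$ is $3$-Lipschitz and vanishes at $\wh_N$. Using $\sum_ig_i=0$ and $R_n(\wh_n)\le R_n(\wh_N)$, we get
\begin{equation}\label{eq:Bsum}
\sum_{i=1}^NB_i(\wh_n)=N\big(R_N(\wh_n)-R_N(\wh_N)\big)\le\Gamma_N,\qquad\max_iB_i(\wh_n)\le3\sqrt{\Gamma_N/n}.
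\end{equation}
Put $\overline g=\frac1m\sum_{i\in T}g_i$. Since $B_i(v)\ge0$, every $v\in\W$ satisfies
\begin{equation}\label{eq:test}
\frac1m\sum_{i\in T}\big(\ell(X_i,\wh_n)-\ell(X_i,v)\big)\le\frac1m\sum_{i\in T}B_i(\wh_n)+\|\overline g\|\,\|\wh_n-v\|.
\end{equation}

To bound the right side in probability, exchangeability allows us to fix $X_1,\ldots,X_N$, take $T$ to be a uniformly random $m$-element subset of $[N]$, and replace $\wh_n$ by $\wh_{[N]\setminus T}$. By \eqref{eq:stab}, the numbers $b_i(A)=B_i(\wh_{[N]\setminus A})$ satisfy the hypothesis of Lemma~\ref{lem:swap} with $\beta=3/n$. We apply the lemma with $u=1/\alpha$, so that $u^{-k}\le e^{-p}$.

For $\overline g$, list the elements of $T$ in a random order $i_1,\ldots,i_m$ and put $M_j=\frac n{N-j}\sum_{l\le j}g_{i_l}$. Because $\sum_ig_i=0$, the $j$th increment equals $\frac n{N-j}$ times the difference between $g_{i_j}$ and the mean of the vectors not drawn before step $j$. So $(M_j)$ is a martingale with increments of norm at most $4$, and $M_m=m\overline g$. By \eqref{eq:pinelis}, $\|\overline g\|_{L_p}\lesssim\sqrt{p/m}\le\sqrt\theta/\alpha$.

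We now return to $T=\{n+1,\ldots,N\}$. The last two paragraphs and \eqref{eq:Bsum} show that the event
\[
\mathcal B=\Big\{\frac1m\sum_{i\in T}B_i(\wh_n)\le\frac{6k}n+\frac{3k}m\sqrt{\frac{\Gamma_N}n}+\frac{\Gamma_N}{\alpha n},\qquad\|\overline g\|\le\frac{C\sqrt\theta}\alpha\Big\}
\]
has probability at least $1-2e^{-p}$. By Markov's inequality, $\Prob(\mathcal B\mid S)\ge3/4$ with probability at least $1-8e^{-p}$. Fix such an $S$ and any $v\in\W$. By \eqref{eq:gamma} and Markov's inequality, and by Chebyshev's inequality, respectively, each of the events
\[
\Gamma_N\le4m\varepsilon,\qquad R(\wh_n)-R(v)\le\frac1m\sum_{i\in T}\big(\ell(X_i,\wh_n)-\ell(X_i,v)\big)+\frac{2\|\wh_n-v\|}{\sqrt m}
\]
has conditional probability at least $3/4$. Hence some realization of $X_{n+1},\ldots,X_N$ lies in both of them and in $\mathcal B$. For this realization, using $k\le2p$ and $\theta\le\varepsilon$,
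\[
\frac{3k}m\sqrt{\frac{\Gamma_N}n}\le\frac{12\,\theta\sqrt\varepsilon}{\alpha}\le12\alpha^5\varepsilon,\qquad\frac{\Gamma_N}{\alpha n}\le8\alpha\varepsilon,\qquad\frac1{\sqrt m}\le\frac{\sqrt\theta}\alpha .
\]
Together with \eqref{eq:test}, this proves the inequality in \eqref{eq:step1}, which involves only $S$ and $v$.

\paragraph{Step 2: a nearby point has small risk.}
We average over a window of sample sizes and use a reverse martingale, a technique taken from \cite{acsz23}. Here the window can be short, because $D$ is nonnegative and has a small range at the points $\wh_t$. Define
\[
v=\E\Big[\frac1\tau\sum_{t=n+1}^{n+\tau}\wh_{t-1}\,\Big|\,S\Big]\in\W .
\]
By \eqref{eq:gamma}, $\E[\|\wh_t-\wh_n\|^2\mid S]\le2\alpha^4\varepsilon$ for $n\le t\le n+\tau$. In particular,
\begin{equation}\label{eq:close}
\|v-\wh_n\|^2\le2\alpha^4\varepsilon .
\end{equation}
We show that with probability at least $1-2e^{-p}$,
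\begin{equation}\label{eq:step2}
\Ex(v)\le D_n(\wh_n)+\frac3n+C\alpha\varepsilon\qquad\text{and}\qquad\|\zb_n\|^2\lesssim\theta .
\end{equation}

Let $Z=\max_{n\le t\le2n}\|\zb_t\|$. From \eqref{eq:pinelis} and $Z\le2$ we have $\|Z\|_{L_q}\lesssim\sqrt{q/n}$ for all $q\ge2$. For $n<t\le n+\tau$ put $d_t=D(X_t,\wh_t)-D_t(\wh_t)$. Independence and \eqref{eq:stab} give
\[
\E[\Ex(\wh_{t-1})\mid S]=\E[D(X_t,\wh_{t-1})\mid S]\le\frac3n+\E[d_t+D_t(\wh_t)\mid S].
\]
The optimality of $\wh_t$ gives $D_t(\wh_t)\le D_t(\wh_n)+Z\|\wh_t-\wh_n\|$. Furthermore,
\[
\E[D_t(\wh_n)\mid S]=\frac ntD_n(\wh_n)+\frac{t-n}t\Ex(\wh_n)\le D_n(\wh_n)+2\alpha^4\varepsilon .
\]
Let $\overline d=\frac1\tau\sum_{t=n+1}^{n+\tau}d_t$. Averaging over $t$ and applying the Jensen and Cauchy--Schwarz inequalities, we find
\begin{equation}\label{eq:window}
\Ex(v)\le D_n(\wh_n)+\frac3n+2\alpha^4\varepsilon+\sqrt{2\alpha^4\varepsilon\,\E[Z^2\mid S]}+\E[\,\overline d\mid S].
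\end{equation}

Let $\mathcal G_t$ be the $\sigma$-field of events invariant under permutations of $X_1,\ldots,X_t$. These $\sigma$-fields decrease in $t$. The variable $d_t$ is $\mathcal G_{t-1}$-measurable, and $\E[d_t\mid\mathcal G_t]=0$ by the symmetry of $\wh_t$. Thus the $d_t$ are martingale differences in reversed time. By \eqref{eq:emp}, $0\le D(X_i,\wh_t)\le6\|\zb_t\|$ for all $i$. Therefore
\[
|d_t|\le6Z,\qquad\E[d_t^2\mid\mathcal G_t]\le6\|\zb_t\|\,D_t(\wh_t)\le3Z^3 .
\]
Since $p/\tau\le\alpha^8$ and $\theta=\alpha^{12}$, inequality \eqref{eq:pinelis} yields
\[
\|\overline d\|_{L_p}\lesssim\sqrt{\frac p\tau}\,\theta^{3/4}+\frac p\tau\,\theta^{1/2}\le2\alpha\theta .
\]
Conditional expectation does not increase $L_p$ norms. So with probability at least $1-2e^{-p}$ we have both $\E[\,\overline d\mid S]\lesssim\alpha\theta$ and $\|\zb_n\|^2\le\E[Z^2\mid S]\lesssim\theta$. Substituting into \eqref{eq:window} and using $\theta\le\varepsilon$ proves \eqref{eq:step2}.

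\paragraph{Step 3: the Bregman part generalizes.}
Apply \eqref{eq:step1} to the point $v$ of Step~2. By \eqref{eq:close}, the last term in \eqref{eq:step1} is at most $C\alpha\sqrt{\theta\varepsilon}\le C\alpha\varepsilon$. Hence, with probability at least $1-10e^{-p}$,
\[
\Ex(\wh_n)\le D_n(\wh_n)+\frac{6k+3}n+C_0\,\alpha\,(\Ex(\wh_n)+\theta),
\]
where the absolute constant $C_0$ does not depend on $\alpha_0$. Choose $\alpha_0$ so that $C_0\alpha_0\le1/2$. On the same event $D_n(\wh_n)\lesssim\theta$ by \eqref{eq:emp} and \eqref{eq:step2}, and we have $k/n\le2\theta$. It follows that $\Ex(\wh_n)\lesssim\theta$. Substituting this back and recalling the definition of $k$, we conclude that
\begin{equation}\label{eq:step3}
\Ex(\wh_n)-D_n(\wh_n)\lesssim\frac kn+\alpha\theta\lesssim\frac1n+\varphi(\theta).
\end{equation}

\paragraph{Step 4: comparison with the linearized problem.}
For $h\in\mathcal H$ let $u_h=\argmin_{w\in\W}\{\Ex(w)+\langle h,w\rangle\}$. As in \eqref{eq:emp}, $\Ex(u_h)\le\frac12\|h\|^2$ and $\|u_h\|\le2\|h\|$. Strong convexity at $u_h$ also gives
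\begin{equation}\label{eq:tilt}
\Rt_n(u_h)-\Rt_n(\wt_n)\le\langle\zb_n-h,u_h-\wt_n\rangle-\tfrac12\|u_h-\wt_n\|^2\le\tfrac12\|\zb_n-h\|^2 .
\end{equation}
Let $\Pi$ be the projection onto the span of $r=\lceil1/\alpha\rceil$ leading eigenvectors of $\Sigma$, or the identity if $\dim\mathcal H<r$. The covariance of $\zeta(X)-\Pi\zeta(X)$ has norm at most $\operatorname{Tr}\Sigma/r\le4\alpha$. By \eqref{eq:bousquet}, with probability at least $1-2e^{-p}$,
\[
\|\zb_n\|\le C_1\sqrt\theta,\qquad\|\zb_n-\Pi\zb_n\|^2\lesssim\alpha\theta+\frac1n+\theta^2,
\]
for an absolute constant $C_1$. Let $\mathcal N$ be a deterministic $\sqrt{\alpha\theta}$-net of the ball of radius $C_1\sqrt\theta$ in the range of $\Pi$, with $\ln|\mathcal N|\le r\ln(1+2C_1/\sqrt\alpha)\lesssim\alpha^{-2}$. On the last event, some $h\in\mathcal N$ satisfies $\|\zb_n-h\|^2\lesssim\alpha\theta+1/n$.

For each fixed $h\in\mathcal N$, the variable $D(X,u_h)$ lies in $[0,C\sqrt\theta]$ and has second moment at most $C\theta^{3/2}$. Apply Bernstein's inequality at level $x=p+\ln|\mathcal N|$, noting that $x/n\lesssim\alpha^{10}$. With probability at least $1-e^{-p}$,
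\[
\max_{h\in\mathcal N}\big(D_n(u_h)-\Ex(u_h)\big)\lesssim\sqrt{\frac{\theta^{3/2}x}n}+\frac{\sqrt\theta\,x}n\lesssim\alpha\theta .
\]
Finally, $R_n(\wh_n)\le R_n(u_h)$ implies
\[
\Rt_n(\wh_n)-\Rt_n(u_h)\le\big(\Ex(\wh_n)-D_n(\wh_n)\big)+\big(D_n(u_h)-\Ex(u_h)\big).
\]
Take the point $h\in\mathcal N$ closest to $\zb_n$, add \eqref{eq:tilt}, and use \eqref{eq:step3}. This completes the proof of \eqref{eq:claim}.

\paragraph{Step 5: all sample sizes.}
Use \eqref{eq:claim} for each $n$ with $p=\ln(26n^2/\delta)\le7\max\{\log n,\log(1/\delta)\}$. The failure probabilities sum to at most $\sum_n\delta/(2n^2)<\delta$. We have $\varphi(7\theta)\lesssim\varphi(\theta)$ for all $\theta>0$, and $\varphi(\log n/n)\lesssim1/n$. Since $\varphi$ is increasing,
\[
\frac1n+\varphi\Big(\frac pn\Big)\lesssim\frac1n+\varphi\Big(\frac{\log(1/\delta)}n\Big)=\rho_n(\delta).
\]
This proves \eqref{eq:lin}. Together with the first inequality of \eqref{eq:emp}, it proves \eqref{eq:dom}.\qed

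\subsection{Proof of Theorem~\ref{thm:lil}}
For each fixed $\delta$, we have $n\rho_n(\delta)\to L^2/\lambda$. Letting $\delta\to0$ in Theorem~\ref{thm:main} shows that, almost surely,
\[
\Rt_n(\wh_n)-\Rt_n(\wt_n)=O(1/n),\qquad R(\wh_n)-R(w^*)\le\frac{\|\zb_n\|^2}{2\lambda}+O(1/n).
\]
The law of the iterated logarithm for bounded centered vectors in a separable Hilbert space \cite[Chapter~8]{lt91} states that $\limsup_n n\|\zb_n\|^2/(2\log\log n)=\|\Sigma\|$ almost surely. This gives the bound on the upper limit, and equality for mean estimation. By strong convexity of $\Rt_n$, we also have $\|\wh_n-\wt_n\|=O(n^{-1/2})$. Hence
\[
|R(\wh_n)-R(\wt_n)|\le\Rt_n(\wh_n)-\Rt_n(\wt_n)+\|\zb_n\|\,\|\wh_n-\wt_n\|=O\Big(\frac{\sqrt{\log\log n}}n\Big).
\]
\qed

\subsection{Proof of Proposition~\ref{prop:subg}}
Again let $L=\lambda=1$. Both bounds are trivial for $n<\log(1/\delta)$, because then $\rho_n(\delta)\ge1$ and the excess risk is at most $2$. For the other values of $n$,
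\begin{equation}\label{eq:absorb}
\frac1n+\frac{\log^2(1/\delta)}{n^2}\le\rho_n(\delta).
\end{equation}
Squaring \eqref{eq:bousquet} with $x=\ln(2/\delta)$ gives, with probability at least $1-\delta/2$,
\[
\frac{\|\zb_n\|^2}2\le(1+\eta)\frac{\|\Sigma\|\,x}n+\frac C\eta\Big(\frac1n+\frac{x^2}{n^2}\Big).
\]
Since $x\le\log(1/\delta)+1$ and $\|\Sigma\|\le4$, the bound \eqref{eq:fixed} follows from \eqref{eq:absorb} and from \eqref{eq:dom} at level $\delta/2$.

For \eqref{eq:anytime} we use Etemadi's inequality \cite{etemadi85},
\[
\Prob\Big(\max_{t\le N}t\|\zb_t\|>3s\Big)\le3\max_{t\le N}\Prob\big(t\|\zb_t\|>s\big).
\]
For each $j\ge1$, combine it with \eqref{eq:bousquet} for $N=2^j$ and $x_j=\ln(12j^2/\delta)$. With probability at least $1-\delta/2$, for all $j$ and all $2^{j-1}\le n<2^j$,
\[
\|\zb_n\|^2\lesssim\frac{\|\Sigma\|\,x_j}n+\frac1n+\frac{x_j^2}{n^2}.
\]
Here $x_j\lesssim\log\log n+\log(1/\delta)$ and $(\log\log n)^2\lesssim n$. We conclude by \eqref{eq:absorb} and \eqref{eq:dom} as before.\qed

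\subsection{Proof of Proposition~\ref{prop:nobern}}
We need the following case of \cite[Theorem~1]{nn26a}. Let $\psi_1,\ldots,\psi_n$ be functions of independent variables $X_1,\ldots,X_n$ with $\E[\psi_i\mid X_i]=0$ and $\E[\psi_i\mid(X_j)_{j\ne i}]=0$. If changing $X_j$ changes $\psi_i$ by at most $\beta$ for all $j\ne i$, then $\|\sum_i\psi_i\|_{L_q}\le16qn\beta$ for $q\ge2$.

Let $w_n'$ be the output on an independent sample. Put $h_S(x)=\ell(x,w_n)-\E\,\ell(x,w_n')$, which is bounded by $n\gamma$ in absolute value, and
\[
\xi=\E_Xh_S(X)-\frac1n\sum_{i=1}^nh_S(X_i).
\]
We bound $\xi$ as in \cite[Lemma~3.1]{kz21}. Let $S^{(i)}$ be the sample with $X_i$ replaced by an independent copy $X_i'$, and set $\psi_i=\E_{X_i'}[\E_Xh_{S^{(i)}}(X)-h_{S^{(i)}}(X_i)]$. These functions satisfy the above conditions with $\beta=2\gamma$, and $|n\xi-\sum_i\psi_i|\le2n\gamma$. Thus $\|\xi\|_{L_q}\le33q\gamma$, and $\xi\lesssim\gamma\log(1/\delta)$ with probability at least $1-\delta$.

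The new observation is that the empirical average in $\xi$ needs no concentration. Since $w_n'\in\W$,
\[
\frac1n\sum_{i=1}^nh_S(X_i)=R_n(w_n)-\E[R_n(w_n')\mid S]\le\deltaopt .
\]
Therefore $R(w_n)-\E R(w_n)=\E_Xh_S(X)\le\xi+\deltaopt$. It remains to add the usual in-expectation bound $\E R(w_n)\le\E R_n(w_n)+\gamma\le\inf_{w\in\W}R(w)+\E\deltaopt+\gamma$.\qed

\subsection{Proof of Proposition~\ref{prop:counter}}
We combine a loss of the type used in \cite{ssss09} with the selection of a rare biased coordinate, as in \cite{dew26}. Let $n_0$ be a large absolute constant. For $n\ge n_0$ put
\[
k=\Big\lceil\frac n{\ln n}\Big\rceil,\qquad a=\Big\lfloor\frac{\ln n}{2\ln\ln n}\Big\rfloor,\qquad\pi_i=2^{-n}\binom ni,\qquad q=\sum_{i<k}\pi_i,\qquad M_n=\lceil1/q\rceil .
\]
Let $J=\{(n,j):n\ge n_0,\ j\in[M_n]\}$. The observation $X\in\{0,1\}^J$ consists of independent fair bits, $\W$ is the unit ball of $\ell_2(J)$, and
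\[
\ell(x,w)=\tfrac12\|w\|^2+\|x\circ w\|,
\]
where $\circ$ is the coordinatewise product. Every loss is minimized at zero, so $w^*=0$ and $\zeta=0$ is a score.

For $n<n_0$ let $w_n=0$. For $n\ge n_0$, let $c_j$ be the number of ones in coordinate $(n,j)$ among $X_1,\ldots,X_n$. Define coordinate $(n,j)$ of $w_n$ to be
\[
\frac1n\min\Big\{a,\ \Big(\min\big\{k,\min_{j'\ne j}c_{j'}\big\}-c_j\Big)_+\Big\},
\]
and set all other coordinates to zero. At most one coordinate is nonzero, and it has $c_j<k$. Replacing an observation changes at most two coordinates, each by at most $2/n$. Hence $w_n$ is uniformly $(6/n)$-stable. Also $\deltaopt\le a^2/(2n^2)+ak/n^2\le1/n$.

Let $F_n$ be the event that one count $c_j$ equals $k-a$ and all the others are at least $k$. On $F_n$ we have $R(w_n)\ge a/(2n)\ge\log n/(5n\log\log n)$. For $i\le k$, the ratio $\pi_{i-1}/\pi_i=i/(n-i+1)$ lies between $i/n$ and $1/2$. Therefore $q\le\pi_k\le1/2$, and
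\[
\Prob(F_n)=M_n\pi_{k-a}(1-q)^{M_n-1}\ge\frac{\pi_{k-a}}{4\pi_k}\ge\frac14\Big(\frac{k-a}n\Big)^a\ge\frac14(2\ln n)^{-a}\ge\frac1{4n}.
\]
The events $F_n$ depend on disjoint sets of bits, so they are independent. By the second Borel--Cantelli lemma, infinitely many of them occur almost surely.\qed

\end{document}
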